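\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sq}{\operatorname{sq}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dn}{\mathcal{D}_n}
\title{Expectation Propagation with Structured Matrices:\\ Asymptotic Freeness without Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Expectation propagation (EP) with diagonal precision matrices reduces to a much cheaper scalar method when the data matrix is asymptotically free of those precisions. However, EP computes the precisions from the data matrix, so freeness is needed for dependent matrices. We establish it without rotation invariance. Let $U$ be any deterministic $n\times n$ unitary matrix with $\sum_{ij}|U_{ij}|^4=o(n)$, and let $D$ be diagonal with bounded i.i.d.\ entries. We characterize the diagonal matrices that are asymptotically free of $U^\dagger DU$ when fixed in advance, and prove that almost surely all of them are free of it at once. They may therefore be chosen with full knowledge of $D$. In particular, $U$ makes two i.i.d.\ diagonal matrices free under every joint law, and the condition on $U$ is necessary. As applications, the spectra of all column submatrices of a randomly subsampled Fourier matrix concentrate simultaneously, and we obtain fast transforms, both random and deterministic, for which the reduction of EP holds for all data.
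\end{abstract}

\section{Introduction}
Consider Bayesian inference in a generalized linear model. A latent vector $w\in\mathbb R^K$ with a factorizing prior is mapped to $z=Xw$ by a known $N\times K$ matrix, and $y$ is a componentwise noisy observation of $z$. Expectation propagation (EP) \cite{Minka,OW} fits to the posterior a Gaussian distribution with covariance
\begin{equation}
\Sigma=(\Lambda_{1w}+X^\dagger\Lambda_{1z}X)^{-1},\label{Sigma}
\end{equation}
where the diagonal matrices $\Lambda_{1w}$ and $\Lambda_{1z}$ are tuned by moment matching. Each update of these matrices calls for a new inverse. Scalar-EP avoids this cost by using multiples of the identity.

\c{C}akmak and Opper \cite{CO} connected the two methods through free probability: the diagonal equations reduce to the scalar ones under conditions of asymptotic freeness between $X$ and the matrices $\Lambda_{1w},\Lambda_{1z}$. Such conditions are attractive because they are not tied to rotation invariance, and \cite{CO} points to randomly permuted Fourier and Hadamard matrices as examples. The same paper notes a gap. Freeness is verified for diagonal matrices that are independent of $X$, whereas EP computes them from $X$.

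This gap is real. Let $H$ be the orthogonal $n\times n$ Walsh--Hadamard matrix, let $D$ be a diagonal matrix of random signs, and put $J=HDH$. If the diagonal of $\Lambda$ is a nonconstant row of $\sqrt nH$, then $J$ commutes with $\Lambda J\Lambda$, which rules out freeness. A random permutation of the coordinates does not help, since a matrix $\Lambda$ that depends on $J$ can undo it.

In this example the obstruction exists before $D$ is drawn. Our main result says that there are no other obstructions. For any deterministic unitary matrix $U$ with mostly small entries, a diagonal matrix that is free of $U^\dagger DU$ when chosen before $D$ remains free when chosen after $D$. We derive from this several classes of structured data matrices for which the reduction of diagonal-EP to scalar-EP needs neither a freeness hypothesis nor a statistical model for $y$.

\subsection{Related Works}
For Haar matrices, freeness that is uniform over large families, including all diagonal matrices, is known; see Jekel and Kunnawalkam Elayavalli \cite[Lemma~2.10]{JKE}. The proof is a union bound. A normalized trace deviates by $\epsilon$ with probability $e^{-c\epsilon^2n^2}$, while an $\epsilon$-net of the diagonal matrices has about $\epsilon^{-n}$ points. This argument is unavailable for $U^\dagger DU$ with deterministic $U$. Concentration then gives only $e^{-c\epsilon^2n}$, and with $n$ random bits no nonempty event has probability below $2^{-n}$.

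For structured matrices, freeness of independent diagonals in Fourier position goes back to Tulino, Caire, Shamai and Verd\'u \cite{TCSV}; see also \cite{Farrell}. Anderson and Farrell \cite[Corollary~3.7]{AF} treat all complex Hadamard matrices and allow the two diagonals to be dependent, provided that the pairs $(\Lambda_{ii},D_{ii})$ are i.i.d. They also ask for substitutes for Haar matrices that use as little randomness as possible. Kunisky \cite{Kunisky} proved the conjecture of \cite{HZG} that a random subframe of an incoherent tight frame follows Wachter's law, and asked about deterministic versions. Particular kinds of dependence are covered by work on message passing: a diagonal built from the measurements in \cite{DB}, and finitely many iterations of a first-order method in \cite{DLS,GJKP}. None of these results is uniform over the diagonal matrix. Restricted isometry bounds \cite{RV} are uniform over column sets, but only over sets of vanishing density.

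Our key technical step, Theorem~\ref{core} in Appendix~\ref{appA}, concerns products $U_0V_1U_1\cdots V_kU_k$ with diagonal $V_r$. We show that they have small entries whenever sufficiently many of the $V_r$ lie in one deterministic convex set of nearly full measure. The proof is an induction on the length. If shorter products have small entries, then a certain gradient of the longer product takes few essentially different values, and a random diagonal is nearly orthogonal to all of them. The covering step uses Maurey's random sparsification \cite{Pisier}. Related sampling arguments appear in \cite{KT,BG}, and gradients of low complexity are the central idea of \cite{CD}. Probing matrix entries with random signs, as we do in the converse, is taken from \cite{CO}.

\subsection{Outline}
Section~II introduces the notions of freeness that we use, and Section~III recalls the EP equations. Section~IV states the main result and its consequence for EP. Section~V treats specific structured matrices, and Section~VI concludes. All proofs are in the appendices.

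\section{Asymptotic Freeness}
Unless stated otherwise, matrices are $n\times n$ and limits are taken as $n\to\infty$ through an infinite set of integers. We suppress the index $n$. A sequence is \emph{bounded} if its spectral norms $\|\cdot\|$ are bounded. We write $\Tr M=\frac1n\tr M$ and $M^\circ=M-(\Tr M)I$, and $\diag M$ is the diagonal part of $M$. The set of real diagonal matrices of norm at most one is $\Dn$, and $\Dn^\circ$ is its subset with trace zero. We use the entrywise norms
\[
|M|_p\triangleq\Big(\frac1n\sum_{i,j}|M_{ij}|^p\Big)^{1/p},\qquad p=2,4 .
\]
A unitary matrix satisfies $n^{-1/4}\le|U|_4\le\max_{ij}|U_{ij}|^{1/2}$. Thus $|U|_4\to0$ as soon as the largest entry tends to zero, at any rate.

Bounded Hermitian sequences $A$ and $B$ are \emph{asymptotically free} if $\Tr$ tends to zero on every product of centered powers $(A^l)^\circ$ and $(B^m)^\circ$ in which $A$ and $B$ alternate \cite{MS}. EP involves the diagonal of an inverse, so we work with an entrywise strengthening.

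\begin{definition}
An \emph{alternating word} in a unitary matrix $U$ is a product $U_0V_1U_1\cdots V_kU_k$, $k\ge0$, in which the $U_r$ are alternately $U$ and $U^\dagger$, starting with either, and the \emph{letters} $V_r$ are diagonal. Let $\Lambda$ and $D$ be bounded real diagonal sequences. We say that $U$ \emph{liberates} $(\Lambda,D)$ if $|W|_4\to0$ for every alternating word $W$ in which each letter following $U$ is a centered power of $\Lambda$ and each letter following $U^\dagger$ is a centered power of $D$. We call $U$ \emph{universal} if, for each $k$, $|W|_4\to0$ uniformly over all alternating words with $k$ letters from $\Dn^\circ$.
\end{definition}

The term ``liberate'' is borrowed from \cite{AF}, where the definition is different. Since $|\Tr(VW)|\le\|V\|\,|W|_4$ for diagonal $V$, liberation implies that $\Lambda$ and $U^\dagger DU$ are asymptotically free. A universal matrix liberates every pair.

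\begin{definition}
A random real diagonal matrix $B$ is \emph{$\sigma$-subgaussian} if $\E\,e^{\tr(SB)}\le e^{\sigma^2\tr(S^2)/2}$ for every real diagonal $S$. A sequence of random real diagonal matrices $D$, bounded by a constant, is \emph{generic} if for each $m\ge1$ the matrix $D^m-(\E\Tr D^m)I$ is $\sigma_m$-subgaussian, with $\sigma_m$ independent of $n$.
\end{definition}

Bounded i.i.d.\ entries give a generic sequence by Hoeffding's lemma. So does a uniformly random permutation of fixed bounded entries: use negative association \cite{JP} for the positive and negative parts of $S$, and the Cauchy--Schwarz inequality. By Gaussian concentration \cite{BLM}, so does any bounded $O(1)$-Lipschitz image of a standard Gaussian vector whose entries are identically distributed.

\section{The EP Fixed-Point Equations}
We use the notation of \cite{CO}. With $\Sigma$ as in \eqref{Sigma}, diagonal-EP determines the diagonal \emph{cavity precisions} $\Lambda_{2w}$ and $\Lambda_{2z}$ by
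\begin{equation}
(\Lambda_{1w}+\Lambda_{2w})^{-1}=\diag\Sigma,\qquad(\Lambda_{1z}+\Lambda_{2z})^{-1}=\diag(X\Sigma X^\dagger).\label{dEP}
\end{equation}
Scalar-EP uses $\tilde\Sigma=(\lambda_{1w}I+\lambda_{1z}X^\dagger X)^{-1}$ and requires only
\begin{equation}
(\lambda_{1w}+\lambda_{2w})^{-1}=\Tr\tilde\Sigma,\qquad(\lambda_{1z}+\lambda_{2z})^{-1}=\Tr(X\tilde\Sigma X^\dagger),\label{sEP}
\end{equation}
where each trace is normalized by the size of its matrix. The remaining equations match moments with the prior and the likelihood, and this is how $\Lambda_{1w}$ and $\Lambda_{1z}$ come to depend on $X$ and $y$.

Given the cavity precisions, the equations for the means are the same in both methods \cite[Section~III-B]{CO}. Accordingly, by the \emph{reduction} of diagonal-EP to scalar-EP we mean, as in \cite{CO}, that the cavity precisions in \eqref{dEP} become scalar in mean square and that these scalars solve \eqref{sEP} asymptotically.

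\section{The Main Result}
\begin{theorem}\label{main}
Let $U$ be a deterministic sequence of unitary matrices.
\begin{enumerate}
\item Let $|U|_4\to0$ and let $D$ be generic. On a single event of probability one, $U$ liberates $(\Lambda,D)$ for every bounded real diagonal sequence $\Lambda$ such that
\begin{equation}
|U(\Lambda^m)^\circ U^\dagger|_4\to0\quad\text{for all }m\ge1.\label{crit}
\end{equation}
In particular, every such $\Lambda$ is asymptotically free of $U^\dagger DU$, however it depends on $D$.
\item Let $|U|_4\to0$ and let $\Lambda$ and $D$ each be generic. Under every joint law of $\Lambda$ and $D$, $U$ liberates $(\Lambda,D)$ almost surely (a.s.).
\item Both conditions are necessary even under independence. If $D$ has i.i.d.\ entries with a fixed bounded nondegenerate law, and a deterministic bounded real diagonal $\Lambda$ is a.s.\ asymptotically free of $U^\dagger DU$, then \eqref{crit} holds. If $\Lambda$ and $D$ are independent diagonal matrices of uniform random signs, and $\Lambda$ is a.s.\ asymptotically free of $U^\dagger DU$, then $|U|_4\to0$.
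\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendices~\ref{appA} and~\ref{appB}.\end{IEEEproof}

Condition \eqref{crit} does not involve $D$, and it can be examined on the matrix $\Lambda$ that an algorithm has actually produced. The next theorem passes from liberation to EP. It is a version of the local law in \cite{CO}, which we derive from subordination \cite{Biane}.

\begin{theorem}\label{EP}
\begin{enumerate}
\item Let $U$ liberate $(\Lambda,D)$, and let $\Sigma=(\Lambda+U^\dagger DU)^{-1}$ be positive definite and bounded. Define diagonal matrices $\Lambda_2$ and $D_2$ by $(\Lambda+\Lambda_2)^{-1}=\diag\Sigma$ and $(D+D_2)^{-1}=\diag(U\Sigma U^\dagger)$. Then
\[
|\Lambda_2^\circ|_2\to0,\qquad|D_2^\circ|_2\to0,\qquad\Tr\Lambda_2+\Tr D_2-\frac1{\Tr\Sigma}\to0 .
\]
\item Let $X$ consist of any $N$ rows of a real universal $K\times K$ matrix, with $N/K\to\alpha\in(0,1)$. Let $\Lambda_{1w}$ and $\Lambda_{1z}$ be any bounded real diagonal sequences for which \eqref{Sigma} is positive definite and bounded. Put $\chi_w=\Tr\Sigma$ and $\chi_z=\Tr(X\Sigma X^\dagger)$. For $s\in\{w,z\}$ put $\lambda_{2s}=\Tr\Lambda_{2s}$ and $\lambda_{1s}=\chi_s^{-1}-\lambda_{2s}$, with $\Lambda_{2s}$ as in \eqref{dEP}. Then $|\Lambda_{2s}-\lambda_{2s}I|_2\to0$, and \eqref{sEP} holds up to errors that tend to zero.
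\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{appC}.\end{IEEEproof}

Part 2) allows negative entries in $\Lambda_{1w}$ and $\Lambda_{1z}$, as can occur with spike-and-slab priors. It applies to every iterate and every fixed point that satisfies its boundedness assumptions, whatever the prior, the likelihood and the data.

\section{Results for Structured Data Matrices}
Let $G$ be an abelian group of order $n$ with a symmetric nondegenerate bicharacter $e(x,y)$, and let $F_{xy}=e(x,y)/\sqrt n$ be its Fourier matrix. This includes the discrete Fourier transform in any dimension and the Walsh--Hadamard matrix. Every diagonal matrix has an expansion $V=\sum_{s\in G}\hat V(s)C_s$ in the diagonal matrices $C_s$ with entries $e(s,y)$, $y\in G$.

For an odd prime $n=p$, the \emph{Paley matrix} is the orthogonal matrix $P_{xy}=\psi(x-y)/\sqrt p+1/p$, where $\psi$ is the quadratic character modulo $p$. Below, $Z$ and $Z'$ are independent diagonal matrices of uniform random signs.

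\begin{theorem}\label{examples}
\begin{enumerate}
\item Let $D$ have i.i.d.\ entries with a fixed bounded nondegenerate law, and let $J=F^\dagger DF$. Almost surely, for every noncommutative polynomial $f$,
\begin{equation}
\sup_{\Lambda\in\Dn}\big|\Tr f(\Lambda,J)-\E\Tr f(\Lambda,J)\big|\to0 .\label{ULLN}
\end{equation}
Moreover, a.s., the bounded real diagonal sequences $\Lambda$ that are asymptotically free of $J$ are exactly those with
\begin{equation}
\max_{s\ne0}|\widehat{\Lambda^m}(s)|\to0\quad\text{for all }m\ge1.\label{unif}
\end{equation}
\item If $D$ is generic, then a.s.\ $P$ liberates $(\Lambda,D)$ for every bounded real diagonal sequence $\Lambda$. The matrix $PZP$ is a.s.\ universal.
\item The matrix $FZFZ'F$ is a.s.\ universal. In the Walsh--Hadamard case, $FZF$ is not universal for any choice of the signs.
\item There is a deterministic sequence of real universal matrices that can be constructed in time polynomial in $n$ and applied to a vector in $O(b_nn)$ operations, where $b_n\to\infty$ as slowly as desired.
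\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{appD}.\end{IEEEproof}

For two coordinate projections with normalized traces tending to $\alpha$ and $\beta$, all mixed moments are determined by the singular values of the corresponding submatrix of $U$. Asymptotic freeness then says exactly that the squared singular values, padded with zeros to length $n$, follow Wachter's law $\mathrm{Ber}(\alpha)\boxtimes\mathrm{Ber}(\beta)$, as they do for a Haar matrix \cite{Kunisky}.

Suppose that each row is kept independently with probability $\alpha\in(0,1)$. For the Fourier matrix, part 1) shows that the spectra of all $2^n$ column submatrices concentrate simultaneously. Wachter's law holds precisely for the column sets whose nontrivial Fourier coefficients tend to zero. For the Paley matrix it holds for all column sets. For the matrices in parts 3) and 4) it holds for all row sets and all column sets.

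Parts 3) and 4) also supply fast transforms to which Theorem~\ref{EP}-2) applies. Up to a last sign matrix, which commutes with all letters, the Walsh--Hadamard case of part 3) is the transform used in \cite{AILRS} as a heuristic substitute for a Haar matrix.

For a Gaussian likelihood $\Lambda_{1z}$ is scalar, and random row selection alone is enough. Theorem~\ref{EP}-1) then makes $\Lambda_{2w}$ asymptotically scalar for all data in the Paley case. In the Walsh--Hadamard case it does so whenever $\Lambda_{1w}$ satisfies \eqref{unif}, whose left side costs one fast transform for each $m$.

\section{Summary and Outlook}
We have shown that asymptotic freeness with respect to a deterministic delocalized basis does not require the two diagonal matrices to be independent. For the matrices of Section~V, the reduction of diagonal-EP to scalar-EP therefore holds for the data-dependent precisions that EP produces.

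The results concern bulk spectra and mean-square errors. They do not control extreme eigenvalues or individual cavity precisions, and the exponent in Theorem~\ref{core} is too small to be useful at practical sizes. We also assume, rather than prove, that the EP parameters stay bounded. Finally, we do not know whether the Paley matrix itself is universal.

\appendices
\section{Proof of Theorem~\ref{main}: Preliminaries}\label{appA}
\subsection{Elementary bounds}
For all square matrices we have
\begin{equation}
|M|_4^2\le\|M\|\,|M|_2\le\|M\|^2,\qquad|\Tr M|\le|\diag M|_2\le|M|_4,\qquad|AMB|_2\le\|A\|\,|M|_2\,\|B\|.\label{elem}
\end{equation}
Call a bounded sequence $M$ with $|M|_2\to0$ \emph{negligible}. By \eqref{elem}, a negligible change of one factor in a product of finitely many bounded factors changes the product by $o(1)$ in $|\cdot|_2$, in $|\cdot|_4$ and under $\Tr$.

A \emph{contraction} is a matrix of spectral norm at most one. Transposes, complex conjugates and entrywise products of contractions are contractions. Write $\sq(M)$ for the matrix with entries $|M_{ij}|^2$. If $B$ is a contraction, the row and column sums of $\sq(B)$ are at most one, so $\|\sq(B)\|\le1$. With $\|\cdot\|_F$ the Frobenius norm, this gives
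\begin{equation}
\|\sq(A)\sq(B)\|_F\le\|\sq(A)\|_F=\sqrt n\,|A|_4^2.\label{sq}
\end{equation}

\subsection{Thick sets and a covering lemma}
Call a closed convex set $\mathcal C\subset\Dn$ \emph{thick} if $\mathbb P(\Xi\in\mathcal C)\ge3/4$ for every random $\Xi\in\Dn$ with independent centered diagonal entries. A thick set contains $0$.

\begin{lemma}\label{thick}
If $A$ and $B$ are contractions and $|A|_4\le\delta$ with $\delta>0$, then $\{V\in\Dn:|AVB|_4\le2\delta\}$ is thick.
\end{lemma}
\begin{IEEEproof}
Independent centered $\xi_j\in[-1,1]$ satisfy $\E|\sum_jc_j\xi_j|^4\le3(\sum_j|c_j|^2)^2$ for complex $c_j$. Applying this to each entry of $A\Xi B$ and using \eqref{sq} gives $\E|A\Xi B|_4^4\le\frac3n\|\sq(A)\sq(B)\|_F^2\le3\delta^4$. Hence $\mathbb P(|A\Xi B|_4>2\delta)\le3/16$.
\end{IEEEproof}

Let $E_j$ be the diagonal matrix whose only nonzero entry is a one in position $j$.

\begin{lemma}\label{cover}
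Let $\mathcal C_1,\dots,\mathcal C_m$ be thick, and let $g$ be a multilinear map from $m$ real diagonal matrices to real diagonal matrices. Let $0<t\le1/16$ and $0<\eta\le t^{m+1}$. Suppose that for every $r$, and all $V_i\in\mathcal C_i$ with $i\ne r$,
\begin{equation}
\sum_{j=1}^n|g(V_1,\dots,V_{r-1},E_j,V_{r+1},\dots,V_m)|_2^2\le\eta^2.\label{jac}
\end{equation}
Then $g(\mathcal C_1\times\dots\times\mathcal C_m)$ has a subset $\mathcal S$ of cardinality at most $t^{-8mtn}$ such that each of its points is within $|\cdot|_2$-distance $4t$ of $\mathcal S$.
\end{lemma}
\begin{IEEEproof}
Fix all arguments but the $r$th in their sets, and call the resulting linear map $L$. Let $V\in\mathcal C_r$. Draw a diagonal matrix $T$ with independent entries, where $T_{jj}=\operatorname{sign}V_{jj}$ with probability $2t|V_{jj}|$ and $T_{jj}=0$ otherwise. The entries of $\Xi=T-2tV$ are independent, centered, lie in $[-1,1]$ and have variance at most $2t$. Each of the following events has probability at least $3/4$.
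\begin{itemize}
\item We have $\Xi\in\mathcal C_r$. In that case $T/2=\Xi/2+tV\in\mathcal C_r$, because $\mathcal C_r$ is convex and contains $0$.
\item The matrix $T$ has at most $8tn$ nonzero entries. Indeed, their expected number is at most $2tn$.
\item We have $|L(T/2)-tL(V)|_2\le\eta$. Indeed, the left side is $|L(\Xi)|_2/2$, whose second moment is at most $t\eta^2/2$ by \eqref{jac}.
\end{itemize}
Thus some realization of $T$ has all three properties.

Apply this replacement to the arguments $r=1,\dots,m$ in turn. Each new argument stays in its set, so \eqref{jac} remains available at every step. We obtain sparse matrices $T_1,\dots,T_m$ with
\[
|g(V_1,\dots,V_m)-t^{-m}g(T_1/2,\dots,T_m/2)|_2\le\sum_{r=1}^mt^{-r}\eta\le2t .
\]
The number of possibilities for each $T_r$ is at most
\[
\sum_{j\le8tn}\binom nj2^j\le(4t)^{-8tn}(1+8t)^n\le\Big(\frac e{4t}\Big)^{8tn}\le t^{-8tn}.
\]
So at most $t^{-8mtn}$ balls of radius $2t$ cover the image. Choose one point of the image from each ball that meets it.
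\end{IEEEproof}

\subsection{A uniform bound for words}
\begin{theorem}\label{core}
For each $k\ge1$ there is $\delta_k>0$ with the following property. Let $n^{-1/4}\le\delta\le\delta_k$, let $U_0,\dots,U_k$ be contractions with $|U_r|_4\le\delta$, and let $R\subset\{1,\dots,k\}$ contain no two consecutive integers. Then there is a closed convex set $\mathcal G\subset\Dn$ such that:
\begin{enumerate}
\item every $1$-subgaussian random $B\in\Dn$ satisfies $\mathbb P(B\notin\mathcal G)\le e^{-\delta n}$;
\item whenever $V_r\in\mathcal G$ for $r\notin R$, and $V_r\in\mathcal A_r\triangleq\{V\in\Dn:|U_{r-1}VU_r|_4\le2\delta\}$ for $r\in R$, we have
\[
|U_0V_1U_1\cdots V_kU_k|_4\le(2\delta)^{(80k)^{-k}}.
\]
\end{enumerate}
\end{theorem}

\subsection*{Proof of Theorem~\ref{core}}
Put $\eta_0=2\delta$, and for $1\le\ell\le k$ put $t_\ell=\eta_{\ell-1}^{1/(4k)}$ and $\eta_\ell=t_\ell^{1/20}$. The $\eta_\ell$ increase, $\eta_k$ is the asserted bound, and $t_\ell\ge\delta$. All $t_\ell$ tend to zero with $\delta$. We can therefore choose $\delta_k\le1/64$ so small that $e^{\delta^{-3}}\ge4k^2$ and each $t=t_\ell$ satisfies
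\begin{equation}
t\le\tfrac1{16},\qquad32kt\log(1/t)\le\tfrac14\sqrt t,\qquad t^{1/4}+4t\le t^{1/5}.\label{small}
\end{equation}

A \emph{subword of length $j$} is a product $U_aV_{a+1}U_{a+1}\cdots V_{a+j}U_{a+j}$. We construct closed convex sets $\Dn=\mathcal G_0\supset\mathcal G_1\supset\dots\supset\mathcal G_k$ with two properties.
\begin{itemize}
\item[(a)] Every $1$-subgaussian $B\in\Dn$ satisfies $\mathbb P(B\notin\mathcal G_\ell)\le\ell ke^{-2\delta n}$.
\item[(b)] Every subword $W$ of length at most $\ell$, with letters in $\mathcal A_r$ for $r\in R$ and in $\mathcal G_\ell$ otherwise, satisfies $|W|_4\le\eta_\ell$.
\end{itemize}
Since $\delta n\ge\delta^{-3}$, the bound in (a) is at most $e^{-\delta n}\le1/4$. Thus $\mathcal G=\mathcal G_k$ proves the theorem. Moreover, (a) and Hoeffding's lemma show that $\mathcal G_\ell$ is thick. The sets $\mathcal A_r$ are thick by Lemma~\ref{thick}.

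Both properties hold for $\ell=0$. Assume them for $\ell-1$, and write $\eta=\eta_{\ell-1}$ and $t=t_\ell$. Fix the $\ell$ consecutive positions of a subword. If they all belong to $R$, then $\ell=1$ and (b) holds by the definition of $\mathcal A_r$. Otherwise fix a position $s\notin R$ among them.

\subsubsection{The gradient}
Take four copies $W^{1},\dots,W^{4}$ of the subword, each with its own letters, and set
\[
\Phi=\sum_{y,i}W^{1}_{yi}\,\overline{W^{2}_{yi}}\,W^{3}_{yi}\,\overline{W^{4}_{yi}} .
\]
This expression is multilinear in the $4\ell$ real letters. If $V$ is the letter in position $s$ of $W^1$, then
\[
\tfrac1n\operatorname{Re}\Phi=\Tr(Vg),
\]
where $g$ is a real diagonal matrix that is multilinear in the other $m=4\ell-1$ letters. Let each of those letters range over $\mathcal A_r$ or $\mathcal G_{\ell-1}$, according to its position $r$.

Let $Y$ be the entrywise product of $\overline{W^2}$, $W^3$ and $\overline{W^4}$, which is a contraction. Writing $W^1=AVB$, we have $g_{xx}=\operatorname{Re}(BY^{\sf T}A)_{xx}$. Hence $\|g\|\le1$.

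\subsubsection{Verification of \eqref{jac}}
Let $H_{xj}$ be the value of $\Phi$ when $V=E_x$ and one other letter is $E_j$. It suffices to show that $\|H\|_F^2\le n\eta^2$.

Suppose first that the other letter belongs to $W^1$ and lies to the right of position $s$; the case in which it lies to the left is symmetric. Then $W^1=AE_xBE_jC$, where $A$ and $C$ are contractions and $B$ is a subword of length less than $\ell$. Therefore $H_{xj}=B_{xj}(CY^{\sf T}A)_{jx}$. The Cauchy--Schwarz inequality and the induction hypothesis give
\[
\|H\|_F^2\le n\,|B|_4^2\,|CY^{\sf T}A|_4^2\le n\eta^2 .
\]

Suppose next that the other letter belongs to a different copy. Write $W^1=AE_xB$, where $A$ is a subword of length less than $\ell$. Write the other copy, conjugated if necessary, as $A'E_jB'$ with contractions $A'$ and $B'$. Let $Y'$ be the entrywise product of the two remaining factors of $\Phi$, and define $M_x$ by $(M_x)_{yi}=A_{yx}B_{xi}Y'_{yi}$. Then $H_{xj}=(B'M_x^{\sf T}A')_{jj}$, so $\sum_j|H_{xj}|^2\le\|M_x\|_F^2$. Summing over $x$ and using the Cauchy--Schwarz inequality and \eqref{sq}, we get
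\[
\|H\|_F^2\le\sum_{y,i}|Y'_{yi}|^2\big(\sq(A)\sq(B)\big)_{yi}\le n\,|Y'|_4^2\,|A|_4^2\le n\eta^2 .
\]

\subsubsection{The set $\mathcal G_\ell$}
Since $\eta=t^{4k}\le t^{m+1}$, Lemma~\ref{cover} provides a $4t$-net for the values of $g$. Let $\mathcal S_\ell\subset\Dn$ be the union of these nets over the at most $k$ placements of the subword. It has at most $k\,t^{-32ktn}$ elements. Define
\[
\mathcal G_\ell=\{V\in\mathcal G_{\ell-1}:\Tr(VS)\le t^{1/4}\text{ for all }S\in\mathcal S_\ell\}.
\]
For a $1$-subgaussian $B$ and $S\in\Dn$, the Chernoff bound gives $\mathbb P(\Tr(BS)>t^{1/4})\le e^{-n\sqrt t/2}$. By \eqref{small}, some new constraint fails with probability at most $ke^{-n\sqrt t/4}\le ke^{-2\delta n}$. This proves (a).

For (b), let $W$ be a subword of length $\ell$ with admissible letters, and take all four copies equal to $W$. The corresponding $g$ is within $4t$ of some $S\in\mathcal S_\ell$. Since $V_s\in\mathcal G_\ell$,
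\[
|W|_4^4=\Tr(V_sg)\le\Tr(V_sS)+|g-S|_2\le t^{1/4}+4t\le\eta_\ell^4 .
\]
It does not matter here that $g$ depends on $V_s$, because $V_s$ satisfies the constraint for every $S$. Shorter subwords are covered by the induction hypothesis. This completes the proof.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{main}}\label{appB}
We first put Theorem~\ref{core} into asymptotic form.

\begin{lemma}\label{asym}
Let $\mathcal U_n$ be a deterministic family of polynomially many contractions with $\max_{U\in\mathcal U_n}|U|_4\to0$. Let $\mathcal B_n$ be a family of polynomially many random real diagonal matrices, with any joint law, whose norms and subgaussian constants are bounded by a constant. Then the following holds a.s., for all $k$ and all $R\subset\{1,\dots,k\}$ without consecutive elements. We have
\[
|U_0V_1U_1\cdots V_kU_k|_4\to0
\]
for all sequences $U_r\in\mathcal U_n$, all sequences $V_r\in\mathcal B_n$ with $r\notin R$, and all bounded real diagonal sequences $V_r$ with $r\in R$ that satisfy $|U_{r-1}V_rU_r|_4\to0$.
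\end{lemma}
\begin{IEEEproof}
After scaling by constants, all letters lie in $\Dn$ and the members of $\mathcal B_n$ are $1$-subgaussian. Fix $k\ge1$, $R$ and a rational $\delta\in(0,\delta_k]$. For large $n$, Theorem~\ref{core} gives a set $\mathcal G$ for each tuple from $\mathcal U_n$. The probability that some member of $\mathcal B_n$ lies outside one of these sets is at most $n^{O(1)}e^{-\delta n}$. By the Borel--Cantelli lemma this a.s.\ happens only finitely often. On that event every sequence of words in the statement has limit superior at most $(2\delta)^{(80k)^{-k}}$. Intersect these countably many events and let $\delta\to0$.
\end{IEEEproof}

\emph{Part 1).} Put $B_m=D^m-(\E\Tr D^m)I$. The Chernoff bound and the Borel--Cantelli lemma give $\Tr B_m\to0$ a.s. Hence $(D^m)^\circ-B_m$ is negligible. For each $q$, apply Lemma~\ref{asym} with $\mathcal U_n=\{U,U^\dagger\}$ and $\mathcal B_n=\{B_1,\dots,B_q\}$. In an alternating word, let $R$ be the set of positions that carry centered powers of $\Lambda$. No two of them are consecutive, and \eqref{crit} is exactly the condition required of these letters. The resulting event of probability one does not depend on $\Lambda$.

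\emph{Part 2).} Apply Lemma~\ref{asym} to the matrices $\Lambda^m-(\E\Tr\Lambda^m)I$, with $k=1$ and $R=\emptyset$. As above, it follows that a generic $\Lambda$ satisfies \eqref{crit} a.s. This event and the event of part 1) have probability one under every joint law.

\emph{Part 3).} Let $\bar D=D-\E D$, let $v>0$ be the variance of its entries, and put $M=U(\Lambda^m)^\circ U^\dagger$. Freeness and bounded convergence give
\begin{equation}
\E\Tr(\bar DM)^2\to0,\qquad\E\Tr(\bar DM)^4\to0.\label{two}
\end{equation}
The first expectation equals $v|\diag M|_2^2$, so $\diag M$ is negligible. We may thus replace $M$ by $M'=M-\diag M$ in the second one. In the expansion of $\E\Tr(\bar DM')^4$, cyclically consecutive indices $x_1,\dots,x_4$ are distinct. A nonzero term therefore has $x_1=x_3$ and $x_2=x_4$, and the expectation equals $v^2|M'|_4^4$. Hence \eqref{two} implies $|M|_4\to0$, which is \eqref{crit}.

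For independent sign matrices and $J=U^\dagger DU$ we have $\E\Tr(\Lambda J)^2=\frac1n\sum_i\E J_{ii}^2=|U|_4^4$. Freeness forces this to tend to zero.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{EP}}\label{appC}
We use the subordination theorem \cite{Biane}, \cite[Chapters~3 and~10]{MS}. Let $a$ and $b$ be free bounded self-adjoint elements of a tracial von Neumann algebra with trace $\tau$. Let $\mathsf E_a$ and $\mathsf E_b$ be the conditional expectations onto the algebras they generate. For $\operatorname{Im}\zeta>0$ there are scalars $\omega_1,\omega_2$ in the upper half-plane such that
\begin{equation}
\mathsf E_a(a+b-\zeta)^{-1}=(a-\omega_1)^{-1},\quad\mathsf E_b(a+b-\zeta)^{-1}=(b-\omega_2)^{-1},\quad\zeta-\omega_1-\omega_2=\frac1{\tau((a+b-\zeta)^{-1})}.\label{sub}
\end{equation}

\emph{Part 1).} Put $J=U^\dagger DU$. The spectrum of $\Lambda+J$ lies in a fixed interval $[c,C]$ with $c>0$. By compactness it suffices to prove the claim along subsequences on which the eigenvalue distributions of $\Lambda$ and $D$ converge. Then $(\Lambda,J)$ converges in moments to a free pair $(a,b)$ with $c\le a+b\le C$.

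Let $\zeta\to0$ in \eqref{sub}. The left sides of the first two identities converge in norm to positive invertible elements. Hence $-\omega_1$ and $-\omega_2$ converge to real numbers $\lambda$ and $\mu$ with
\begin{equation}
\mathsf E_a(a+b)^{-1}=(a+\lambda)^{-1},\qquad\mathsf E_b(a+b)^{-1}=(b+\mu)^{-1},\qquad\lambda+\mu=\lim\frac1{\Tr\Sigma}.\label{sub0}
\end{equation}

Let $f$ be a real polynomial within $\epsilon$ of $1/x$ on $[c,C]$. Expand $f(x+y)$ in noncommuting variables. Split each factor into its limiting mean and a remainder, merge neighbours whenever the mean is chosen, and repeat. This writes $f(x+y)$ as a polynomial $h(x)$ plus finitely many products
\[
f_0(x)g_1(y)f_1(x)\cdots g_k(y)f_k(x),\qquad k\ge1,
\]
in which all $g_j(b)$ and the inner factors $f_1(a),\dots,f_{k-1}(a)$ have trace zero. By freeness, $\mathsf E_a$ vanishes on these products at $(a,b)$. By liberation and \eqref{elem}, their diagonals at $(\Lambda,J)$ are negligible. Thus $h(a)=\mathsf E_af(a+b)$ and $|\diag f(\Lambda+J)-h(\Lambda)|_2\to0$. With \eqref{sub0} we obtain
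\[
\limsup|(\Lambda+\lambda I)\diag\Sigma-I|_2\le\|(a+\lambda)h(a)-1\|+O(\epsilon)=O(\epsilon).
\]
Since $\epsilon$ is arbitrary and $\Sigma_{ii}\ge1/C$, it follows that $|\Lambda_2-\lambda I|_2\to0$. The same argument for the pair $(D,U\Lambda U^\dagger)$ gives $|D_2-\mu I|_2\to0$. The last identity in \eqref{sub0} gives the third assertion.

\emph{Part 2).} Let $U$ be the universal matrix. Apply part 1) with $\Lambda=\Lambda_{1w}$ and with $D$ equal to $\Lambda_{1z}$ on the selected rows and zero elsewhere. Then $\Lambda_{2w}=\Lambda_2$, and $\Lambda_{2z}$ is the restriction of $D_2$ to the selected rows. So both are asymptotically scalar. Writing $\mu=\Tr D_2$, we have
\[
\lambda_{2z}=\mu+o(1),\qquad\lambda_{1w}=\mu+o(1),\qquad\lambda_{1w}+\lambda_{1z}=\chi_z^{-1}+o(1).
\]
On the unselected rows $(D_2)_{xx}=1/(U\Sigma U^\dagger)_{xx}\in[c,C]$. Hence $\mu\ge c-o(1)$, and averaging the diagonal of $U\Sigma U^\dagger$ gives $\chi_w=\alpha\chi_z+(1-\alpha)/\mu+o(1)$. Since $XX^\dagger=I$,
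\[
\Tr(X\tilde\Sigma X^\dagger)=\frac1{\lambda_{1w}+\lambda_{1z}}=\chi_z+o(1),\qquad\Tr\tilde\Sigma=\frac{N/K}{\lambda_{1w}+\lambda_{1z}}+\frac{1-N/K}{\lambda_{1w}}=\chi_w+o(1).
\]
As $(\lambda_{1s}+\lambda_{2s})^{-1}=\chi_s$ by definition, this is \eqref{sEP} up to $o(1)$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{examples}}\label{appD}
\subsection{Fourier preliminaries}
The matrix $T_s=FC_sF^\dagger$ is the shift $(T_su)(x)=u(x+s)$, and $F^\dagger C_sF=T_{-s}$. Consequently
\begin{equation}
|FVF^\dagger|_4^4=|F^\dagger VF|_4^4=\sum_s|\hat V(s)|^4 .\label{U2}
\end{equation}
By Parseval's identity, \eqref{crit} for $U=F$ is therefore equivalent to \eqref{unif}. Call a bounded real diagonal sequence $V$ \emph{uniform} if $\max_s|\hat V(s)|\to0$. The next lemma rests on a standard decomposition from additive combinatorics \cite{TV}.

\begin{lemma}\label{reduce}
Let $\Psi_n$ be complex multilinear maps from $k$ diagonal matrices to normed spaces. Suppose that $\Psi_n(V_1,\dots,V_k)\to0$ whenever each $V_j$ is either a uniform sequence or a sequence $C_{s_n}$ with $s_n\ne0$. Then the same holds for all sequences $V_j\in\Dn^\circ$.
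\end{lemma}
\begin{IEEEproof}
It suffices to treat $k=1$, because we can then enlarge the class of sequences in one argument at a time. For $k=1$ the hypothesis gives $\epsilon_n=\max_{s\ne0}\|\Psi_n(C_s)\|\to0$.

Let $V\in\Dn^\circ$ and $\kappa\in(0,1)$. The set $\Gamma=\{s:|\hat V(s)|>\kappa\}$ has at most $\kappa^{-2}$ elements. The increasing sets $\Gamma_r=\{\sum_{s\in\Gamma}m_ss:m_s\in\mathbb Z,\ |m_s|\le r\}$ have at most $(2r+1)^{\kappa^{-2}}$ elements. Hence $|\Gamma_{r-1}|\ge(1-\kappa)|\Gamma_r|$ for some $r\ge1$ that is bounded in terms of $\kappa$ alone. The function
\[
\varphi(y)=\frac1{|\Gamma_r|}\Big|\sum_{s\in\Gamma_r}e(s,y)\Big|^2
\]
is nonnegative and has mean one. Its Fourier coefficients are $|\Gamma_r\cap(\Gamma_r+s)|/|\Gamma_r|\in[0,1]$. They are at least $1-\kappa$ on $\Gamma$, and the number of nonzero ones is at most a constant $L(\kappa)$.

Let $V'$ be obtained by convolving the diagonal of $V$ with $\varphi$. It is a combination of at most $L(\kappa)$ matrices $C_s$, $s\ne0$, with coefficients of modulus at most one. The remainder $V-V'$ is real, has norm at most two, and has Fourier coefficients of modulus at most $\kappa$. Now let $\kappa=\kappa_n\to0$ so slowly that $L(\kappa_n)\epsilon_n\to0$. Then $\Psi_n(V')\to0$, and $V-V'$ is uniform.
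\end{IEEEproof}

A \emph{local monomial} of degree $q\ge0$ in $D$ is a diagonal matrix $B=\prod_{j=1}^qT_{s_j}DT_{s_j}^\dagger$. There are at most $n^q$ of them. Suppose that $D\in\Dn$ has i.i.d.\ entries. Then $\E B$ is a multiple of $I$. Changing $D_{xx}$ changes $\tr(SB)$ by at most $2\sum_j|S_{x-s_j,x-s_j}|$, and the squares of these bounds sum to at most $4q^2\tr S^2$. By the bounded differences inequality \cite{BLM}, $\bar B=B-\E B$ is $q$-subgaussian.

\subsection{Proof of part 1)}
By scaling we may take $D\in\Dn$. We work on an event of probability one on which, for each $q$, two statements hold. First, $\Tr\bar B\to0$ uniformly over local monomials of degree at most $q$. Second, Lemma~\ref{asym} holds for these matrices $\bar B$ and $\mathcal U_n=\{F,F^\dagger\}$. Consider
\begin{equation}
\Tr\big(FA_1F^\dagger B_1\,FA_2F^\dagger B_2\cdots FA_kF^\dagger B_k\big),\label{word}
\end{equation}
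where the $A_j$ are bounded complex diagonal sequences and the $B_j$ are local monomials of bounded degree with arbitrary shifts. We claim that \eqref{word} minus its expectation tends to zero. The expectation is taken with the $A_j$ and the shifts held fixed. Since the sequences are arbitrary, the claim implies \eqref{ULLN}.

We use induction on $k$. For $k=1$, \eqref{word} equals $\Tr A_1\Tr B_1$, and the claim holds. Let $k\ge2$ and read indices cyclically. The word becomes shorter in two cases. If $B_j=I$, then $A_j$ and $A_{j+1}$ merge. If $A_j=C_s$, then
\[
B_{j-1}T_sB_j\,FA_{j+1}F^\dagger=(B_{j-1}T_sB_jT_s^\dagger)\,F(C_sA_{j+1})F^\dagger,
\]
and the first factor on the right is a local monomial.

By the first case, it suffices to prove the claim with every $B_j$ replaced by $\bar B_j$. Split each $A_j$ into a multiple of $C_0=I$ and its traceless real and imaginary parts. By Lemma~\ref{reduce}, we may then assume that each $A_j$ is either of the form $C_s$ or uniform. If some $A_j=C_s$, we expand the $\bar B_i$ again and use the second case.

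If all $A_j$ are uniform, then \eqref{U2} and Lemma~\ref{asym} give
\[
|FA_1F^\dagger\bar B_1\cdots\bar B_{k-1}FA_kF^\dagger|_4\to0 .
\]
Its normalized trace against $\bar B_k$ therefore tends to zero. For the same $A_j$ and shifts this happens on an event of probability one, so the expectation tends to zero by bounded convergence. This proves the claim.

Condition \eqref{unif} implies freeness by Theorem~\ref{main}-1). Conversely, fix a realization on which \eqref{ULLN} holds, and let $\Lambda$ be free of $J$ for that realization. Applying \eqref{ULLN} to a multiple of $(\Lambda^m)^\circ$ gives \eqref{two} for this sequence $\Lambda$. As shown in Appendix~\ref{appB}, this implies \eqref{crit}, and hence \eqref{unif}.

\subsection{Proof of part 2)}
Write $P=S+\mathbf{1}\mathbf{1}^{\sf T}/p$. The identities $SS^{\sf T}=I-\mathbf{1}\mathbf{1}^{\sf T}/p$, $S\mathbf 1=0$ and $S^{\sf T}=\pm S$ show that $P$ is orthogonal. Clearly $|P|_4\to0$.

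Let $V\in\Dn^\circ$ and $M=SVS^{\sf T}$. Then $|M_{xx}|\le1/p$. For $x\ne y$ we have $M_{xy}=\frac1p\sum_jV_{jj}u_{xy}(j)$ with $u_{xy}(j)=\psi((j-x)(j-y))$. Weil's bound \cite[Theorem~5.41]{LN} gives $|\sum_j\psi(f(j))|\le3\sqrt p$ for each monic quartic $f$ that is not a square. Hence the vectors $u_{xy}$ of distinct unordered pairs have inner product at most $3\sqrt p$ in modulus.

Put $\theta^2=6/\sqrt p$, and let $h$ be the number of unordered pairs with $|M_{xy}|\ge\theta$. Summing over these pairs with suitable signs and using the Cauchy--Schwarz inequality, we get
\[
\theta^2h^2\le\frac1p\Big\|\sum\pm u_{xy}\Big\|^2\le h+\frac{3h^2}{\sqrt p}.
\]
Thus $h\le\sqrt p/3$, and $\sum_{x,y}|M_{xy}|^4\le\theta^2\|M\|_F^2+2h\le7\sqrt p$.

Both $PVP^{\sf T}$ and $P^{\sf T}VP$ differ from $M$ by bounded matrices of rank at most two. Their $|\cdot|_4$-norms therefore tend to zero uniformly over $V\in\Dn^\circ$. So \eqref{crit} always holds, and Theorem~\ref{main}-1) gives the first assertion.

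An alternating word in $PZP$ is a word in $P$ and $P^{\sf T}$ in which the original letters are separated by letters $Z$. Lemma~\ref{asym} with $\mathcal B_n=\{Z\}$ gives the second assertion.

\subsection{Proof of part 3)}
Let $O=FZFZ'F$. In an alternating word in $O$, group each letter $V$ with its neighbours into a block $Z'FVF^\dagger Z'$ or $ZF^\dagger VFZ$. The word then begins and ends with $F$ or $F^\dagger$, and these Fourier matrices alternate with blocks and single sign matrices. By Lemma~\ref{reduce} we may assume that each $V$ is uniform or equals $C_s$ with $s\ne0$.

If $V=C_s$, its block is $Z'_sT_s$ or $Z_{-s}T_{-s}$, where $Z_s=ZT_sZT_s^\dagger$ and $Z'_s$ is defined in the same way. These local monomials have mean zero because $s\ne0$, so they are $2$-subgaussian. We absorb the shift into the Fourier matrix that follows the block.

If $V$ is uniform, we put its position into $R$. The neighbouring letters are sign matrices, and \eqref{U2} gives the required condition on $V$. Lemma~\ref{asym} now applies with
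\[
\mathcal U_n=\{T_sF,\ T_sF^\dagger:s\in G\},\qquad\mathcal B_n=\{Z,Z'\}\cup\{Z_s,Z'_s:s\ne0\},
\]
and shows that $O$ is a.s.\ universal.

For the Walsh--Hadamard matrix let $O=FZF$ and $s\ne0$. Then $OC_sO^\dagger=FZ_sT_sF$ and $C_s=FT_sF$. Since $2s=0$, the matrix $Z_s$ commutes with $T_s$. Thus $C_s$ and $OC_sO^\dagger$ are commuting traceless involutions, and $\Tr(C_sOC_sO^\dagger)^2=1$. They are not asymptotically free.

\subsection{Proof of part 4)}
Take a $b$-regular bipartite graph with $n$ edges whose biadjacency matrix has second singular value at most $\rho b$. Index the coordinates by the edges, and call the edges at a vertex its \emph{star}. For a real orthogonal $b\times b$ matrix $Q$, let $Q_L$ act as $Q$ on each left star, and let $Q_R$ act as $Q$ on each right star. We claim that
\[
O=Q_LQ_RQ_L
\]
is universal if $b\to\infty$, $Q$ is universal, $\rho\to0$ and the girth tends to infinity.

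Let $\pi_L$ and $\pi_R$ average the entries of a diagonal matrix over left and right stars. For $V\in\Dn^\circ$ we have $|\pi_R\pi_LV|_2\le\rho$. Up to a negligible term, $V$ is thus the sum of $V-\pi_LV$ and $V'=\pi_LV-\pi_R\pi_LV$. The first has mean zero on every left star, and the second on every right star. In an alternating word in $O$, each letter occurs as $Q_L^{\pm1}VQ_L^{\mp1}$. Since $\pi_LV$ commutes with $Q_L$, this factor equals
\[
Q_L^{\pm1}(V-\pi_LV)Q_L^{\mp1}+V'
\]
up to a negligible term.

Expanding a word with $k$ letters in this way gives $2^k$ products $Y_1\cdots Y_m$ with $m\le2k+3$. The factors are bounded and are alternately block diagonal over left and right stars. Every block is an alternating word in $Q$ with bounded traceless letters, so $|Y_j|_4\to0$. By \eqref{elem} the diagonals of the $Y_j$ are negligible, and we delete them.

A nonzero term in an entry of $Y_1\cdots Y_m$ now corresponds to a nonbacktracking walk of $m+1$ edges. Once the girth exceeds $2m+2$, such a walk is determined by its first and last edges. Each entry then has at most one term. Since $\sum_{j}|Y_{ij}|^4\le\|Y\|^4$ for any matrix $Y$, we obtain
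\[
|Y_1\cdots Y_m|_4\le|Y_1|_4\prod_{j\ge2}\|Y_j\|\to0,
\]
which proves the claim.

It remains to choose the graph and $Q$ deterministically. Let $p$ and $q$ be primes congruent to $1$ modulo $4$, with $q\ge2^{p^2}$ and $p$ a quadratic nonresidue modulo $q$. For each $p$, Dirichlet's theorem gives infinitely many such $q$. The explicit graphs of \cite{LPS} are bipartite and $(p+1)$-regular on $q(q^2-1)$ vertices. They have $\rho\le2\sqrt p/(p+1)$ and girth at least $4\log_pq-\log_p4$.

Take $Q=(PZP)\oplus1$, with $P$ the Paley matrix of order $p$. Let $w_k(Z)\le1$ be the maximum of $|W|_4^4$ over alternating words in $PZP$ with $k$ letters from $\mathcal D_p^\circ$. Choose the signs $Z$ to minimize $\sum_{k=0}^p2^{-k}w_k(Z)$. By part 2) this minimum tends to zero as $p\to\infty$. The extra coordinate is negligible, so $Q$ is universal.

By convexity in each letter, $w_k(Z)$ is attained at extreme points of $\mathcal D_p^\circ$, whose entries lie in $\{0,\pm1\}$. Exhaustive search with exact arithmetic in $\mathbb Q(\sqrt p)$ therefore takes time $2^{O(p^2)}=n^{O(1)}$. Applying $O$ to a vector costs $O(pn)$ operations, and $p$ grows as slowly as desired if $q$ is taken large enough.\hfill$\blacksquare$

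\end{document}
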